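\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rk}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}

\title{One layer at a time: a short proof that\\ depth creates no more spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang~\cite{zhang2019} proved that, under any convex differentiable loss, a deep linear network has a spurious local minimum exactly when the two layer network with the same narrowest width has one. We give a short, self-contained proof. The difficult case, that of a rank-deficient local minimum, is settled by a single induction on the depth: perturb one end layer, absorb it into the loss, and apply the same statement to the remaining layers. The theorem of Laurent and von~Brecht~\cite{laurent2018}, on which the original proof depends, is no longer needed and comes out as a corollary.
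\end{abstract}

\section{Introduction}

A linear network computes a linear map however many layers it has, yet its training objective is in general not convex. It is therefore the natural model in which to ask whether depth alone can trap a local search. The answer is that it cannot: once the loss and the narrowest width are fixed, adding layers has no effect on whether spurious local minima exist. In this paper we give a proof of this fact that takes about a page and uses only the chain rule and basic linear algebra.

The question goes back to Baldi and Hornik~\cite{baldi1989}, who ruled out spurious local minima for two layers and the quadratic loss, under conditions on the data. Kawaguchi~\cite{kawaguchi2016} extended this to every depth. Laurent and von~Brecht~\cite{laurent2018} allowed any convex differentiable loss, provided that the input or the output is the narrowest part of the network. For arbitrary widths spurious local minima can occur~\cite{trager2020}, and Zhang showed that the two layer case decides whether they do.

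\begin{theorem}[Zhang~\cite{zhang2019}]\label{thm:main}
Let $f:\R^{m\times n}\to\R$ be convex and differentiable. Let $k\geq 2$, let $d_0=n,d_1,\ldots,d_{k-1},d_k=m$ be positive integers, and let $d$ be the smallest of them. Put
\begin{align*}
L_k(M_1,\ldots,M_k)&=f(M_k\cdots M_1), && M_i\in\R^{d_i\times d_{i-1}},\\
L_2(A,B)&=f(AB), && A\in\R^{m\times d},\ B\in\R^{d\times n}.
\end{align*}
Then every local minimum of $L_k$ is global if and only if every local minimum of $L_2$ is global.
\end{theorem}

We prove it in the following sharper form, which is essentially that of Trager, Kohn and Bruna~\cite{trager2020}. Write $\Rk_d$ for the set of $m\times n$ matrices of rank at most $d$.

\begin{theorem}\label{thm:rank}
In the setting of Theorem~\ref{thm:main}, a tuple $M=(M_1,\ldots,M_k)$ is a local minimum of $L_k$ if and only if $W=M_k\cdots M_1$ is a local minimum of $f$ on $\Rk_d$. If $M$ is a spurious local minimum, then $W$ has rank $d$.
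\end{theorem}

The last sentence contains the full rank property of~\cite[Theorem~2]{zhang2019}. When $d=\min(m,n)$ the rank constraint disappears, and we recover the result that served as the starting point in~\cite{zhang2019}.

\begin{corollary}[Laurent and von~Brecht~\cite{laurent2018}]\label{cor:wide}
If $d=\min(m,n)$, then every local minimum of $L_k$ is global.
\end{corollary}

The same argument covers Zhang's multi-tower networks. There $f$ is applied to the sum of the products of $s$ separate linear networks, called towers, each of depth at least two.

\begin{corollary}[Zhang~\cite{zhang2019}]\label{cor:multi}
Let $f$ be convex and differentiable, let $b_i$ be the narrowest width of tower $i$, and let $b=b_1+\cdots+b_s$. The multi-tower objective has a spurious local minimum if and only if $f(AB)$, with $A\in\R^{m\times b}$ and $B\in\R^{b\times n}$, has one.
\end{corollary}

\paragraph{Overview of the proof.}
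If $W$ has rank $d$, block elimination shows that every nearby matrix of $\Rk_d$ can be reached by slightly moving the first and last layers. The real task is to show that $f'(W)=0$ at a local minimum where $W$ has smaller rank. For this we use the hypothesis
\begin{center}
\emph{the rank of the product is smaller than every hidden width.}
\end{center}
It leaves out the input and output widths on purpose. At depth one it is then vacuous, and at greater depth it always survives the removal of one of the two end layers. Moreover, the layer that can be removed can also be perturbed without changing $W$. If this is the first layer, induction gives $f'(W)N^T=0$ for each of its perturbations $N$, and there are enough of them to force $f'(W)=0$.

\subsection{Related work}

The results stated above are known. Our contribution is the induction just described, which to our knowledge has not appeared before. Its ingredients have clear sources. From Laurent and von~Brecht~\cite{laurent2018} we take the transposition symmetry and the main device: a small rank one perturbation that preserves the product yields another local minimum, and the optimality conditions at the two points can be subtracted. From Zhang~\cite{zhang2019} we take the cut at the narrowest width and the idea of absorbing frozen layers into the loss, which is used there in order to invoke~\cite{laurent2018}.

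The proof in~\cite{laurent2018} locates the first partial product with a kernel and perturbs all later layers together. One induction checks that the product is unchanged, and a second strips the perturbed layers off the optimality condition. The proof in~\cite{zhang2019} assumes that theorem and then builds another such family, on all the layers before the bottleneck. This takes two more inductions, the second of which chooses the perturbations case by case so that some row of a partial product stays outside the kernel of $f'(W)$. Lemma~\ref{lem:deficient} below replaces both families and all four inductions by one perturbed matrix and one induction.

Trager, Kohn and Bruna~\cite{trager2020} give a geometric route to Theorem~\ref{thm:main}, and we follow them in comparing each network with $\Rk_d$ (their Proposition~10). They handle rank $d$ by computing the rank of the differential of the multiplication map. Their Proposition~9 gives our Lemma~\ref{lem:deficient} for $\rank W<d$, by producing a nearby non-critical tuple with the same product. Such a construction has to coordinate many layers: every tuple with two zero layers is critical, so from $M=0$ at least $k-1$ layers must move. Our induction also moves many layers when it is unrolled, but the proof never has to keep track of them.

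Lu and Kawaguchi~\cite{lu2017} had earlier reduced deep networks to the rank-constrained problem for the quadratic loss. Nouiehed and Razaviyayn~\cite{nouiehed2018} study such reductions through the local openness of matrix multiplication. Our Lemma~\ref{lem:full} is a standard fact of this kind, with versions in~\cite{lu2017,nouiehed2018,trager2020}, and we prove it by the usual Schur complement formula. Recently Lejay, Lenotre and Toubra~\cite{lejay2026} gave a geometric analysis that avoids Hessians; it concerns the quadratic loss.

\section{Preliminaries}

We fix notation and record four elementary facts.

\paragraph{Deep linear networks.}
A network of depth $k\geq1$ is a tuple $M=(M_1,\ldots,M_k)$ of layers $M_i\in\R^{d_i\times d_{i-1}}$. Its \emph{product} is $W=M_k\cdots M_1$, its \emph{hidden widths} are $d_1,\ldots,d_{k-1}$, and its objective under the loss $f$ is $L_k(M)=f(W)$.

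For $k\geq2$ the products fill out exactly $\Rk_d$. Indeed, the rank of a product is at most every width. Conversely, any matrix in $\Rk_d$ can be written as $AB$ with inner dimension $d$. If $E_i$ consists of the first $d$ columns of the $d_i\times d_i$ identity, then $AB$ is the product of $M_1=E_1B$, $M_i=E_iE_{i-1}^T$ for $1<i<k$, and $M_k=AE_{k-1}^T$.

\paragraph{Derivative.}
We write $f'(X)$ for the matrix of partial derivatives of $f$ at $X$. If $g(X)=f(XN)$ for a fixed matrix $N$, then $g'(X)=f'(XN)N^T$.

\paragraph{Local minimum.}
A point is a local minimum of a function if it minimizes the function on some open neighborhood in the domain, and it is \emph{spurious} if it is not also a global minimum. Any point of that neighborhood with the same value minimizes the function there too. So a tuple that is close enough to a local minimum of $L_k$ and has the same product is again a local minimum.

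\paragraph{Transposition.}
The network $(M_k^T,\ldots,M_1^T)$ has product $W^T$ and the same widths in reverse order. It is a local minimum under the loss $X\mapsto f(X^T)$ exactly when $M$ is one under $f$, and the derivative of this loss at $W^T$ is $f'(W)^T$.

\section{Proofs}

The argument rests on two lemmas, neither of which requires convexity.

\begin{lemma}\label{lem:deficient}
Let $k\geq1$, let $f$ be differentiable, and let $M$ be a local minimum of $L_k$ with product $W$. If $\rank W<d_i$ for all $0<i<k$, then $f'(W)=0$.
\end{lemma}

\begin{lemma}\label{lem:full}
Let $k\geq 2$, and let the product $W$ of $M$ have rank $d$. Then every $X\in\Rk_d$ close enough to $W$ is the product of a tuple that tends to $M$ as $X\to W$.
\end{lemma}

We begin by deducing the theorems.

\begin{proof}\textbf{(Theorems~\ref{thm:main} and~\ref{thm:rank})}
Let $M$ be a local minimum of $L_k$. If $\rank W<d$, then $f'(W)=0$ by Lemma~\ref{lem:deficient}. By convexity $W$ is then a global minimum of $f$, and $M$ is not spurious. If $\rank W=d$, then Lemma~\ref{lem:full} gives $f(X)\geq f(W)$ for all $X\in\Rk_d$ near $W$. In both cases $W$ is a local minimum of $f$ on $\Rk_d$. The converse holds because the product depends continuously on $M$. This proves Theorem~\ref{thm:rank}.

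Since the products fill out $\Rk_d$, it follows that $L_k$ has a spurious local minimum if and only if $f$ has one on $\Rk_d$. The same is true of $L_2$, whose narrowest width is also $d$. This proves Theorem~\ref{thm:main}.
\end{proof}

Next comes the induction.

\begin{proof}\textbf{(Lemma~\ref{lem:deficient})}
We induct on $k$, for all losses and widths at once. For $k=1$ the lemma says that the derivative vanishes at a local minimum.

Let $k\geq2$, and choose $0<j<k$ so that $d_j$ is the smallest hidden width. Write $W=AB$ with $A=M_k\cdots M_{j+1}$ and $B=M_j\cdots M_1$. If both factors had rank $d_j$, then $A$ would be injective and $B$ surjective, so $W$ would have rank $d_j$. Hence one of them has smaller rank, and by transposition we may assume it is $A$. The matrix $S=M_k\cdots M_2$ has $A$ as a left factor, so
\begin{equation}\label{eq:rank}
\rank S\leq\rank A<d_i\qquad\text{for all }0<i<k.
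\end{equation}

The case $i=1$ gives a nonzero $w\in\R^{d_1}$ with $Sw=0$. For $v\in\R^{d_0}$ put $N=M_1+wv^T$. Then $SN=W$, so $(N,M_2,\ldots,M_k)$ is a local minimum of $L_k$ for all small $v$. Freezing $N$, we see that $(M_2,\ldots,M_k)$ is a local minimum of the network of depth $k-1$ with loss $g(X)=f(XN)$. Its product is $S$, so by~\eqref{eq:rank} the induction hypothesis applies and gives
\[
0=g'(S)=f'(W)N^T=f'(W)M_1^T+f'(W)\,v\,w^T.
\]
Subtracting the case $v=0$ leaves $f'(W)\,v\,w^T=0$ for all small $v$. As $w\neq0$, this forces $f'(W)=0$.
\end{proof}

The second lemma is one step of block elimination.

\begin{proof}\textbf{(Lemma~\ref{lem:full})}
Choose bases of the input and output spaces in which $W=\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$, with a $d\times d$ identity block. (Some blocks are empty if $d=m$ or $d=n$.) If $X=\left(\begin{smallmatrix}P&Q\\R&Z\end{smallmatrix}\right)\in\Rk_d$ is near $W$, then $P$ is invertible. The first $d$ columns of $X$ therefore span all its columns, which gives $Z=RP^{-1}Q$. Hence
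\[
X=UWV,\qquad\text{where}\quad
U=\begin{pmatrix}P&0\\R&I\end{pmatrix},\quad
V=\begin{pmatrix}I&P^{-1}Q\\0&I\end{pmatrix}.
\]
So $X$ is the product of $(M_1V,M_2,\ldots,M_{k-1},UM_k)$, and $U,V$ tend to identity matrices as $X\to W$.
\end{proof}

Both theorems are now proved, and only the corollaries remain.

\begin{proof}\textbf{(Corollary~\ref{cor:wide})}
Here $\Rk_d=\R^{m\times n}$, on which every local minimum of the convex function $f$ is global. Apply Theorem~\ref{thm:rank}.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:multi})}
Define $F(X_1,\ldots,X_s)=f(X_1+\cdots+X_s)$ on $\Rk_{b_1}\times\cdots\times\Rk_{b_s}$. Let $W_1,\ldots,W_s$ be the products of the towers at a local minimum. If $\rank W_i<b_i$ for some $i$, then Lemma~\ref{lem:deficient}, applied to tower $i$ with the others frozen, gives $f'(W_1+\cdots+W_s)=0$. Otherwise Lemma~\ref{lem:full} applies to every tower. Either way $(W_1,\ldots,W_s)$ is a local minimum of $F$.

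The map sending the parameters to the tower products is continuous and onto the domain of $F$. So, as before, the network has a spurious local minimum if and only if $F$ does. Finally, splitting the columns of $A$ and the rows of $B$ into blocks of sizes $b_1,\ldots,b_s$ exhibits $AB=\sum_iA_iB_i$ as a multi-tower network with the same $F$.
\end{proof}

\section{Conclusion}

The reduction from deep to two layer linear networks comes down to one observation. If the rank of the product is below every hidden width, then some end layer can be perturbed without changing the product, and the remaining layers satisfy the same rank condition. Convexity enters Theorems~\ref{thm:main} and~\ref{thm:rank} only in passing from $f'(W)=0$ to global optimality. As with the result of~\cite{laurent2018}, they therefore hold for every differentiable loss whose critical points are all global minima.

The induction works because a differentiable loss stays differentiable when a frozen layer is absorbed into it. It would be interesting to know for which other multilinear models, such as tree tensor networks, there is a rank condition that is inherited in the same way.

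\end{document}
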